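# Screening Experts with a Difference of Two Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal wants a contract that an informed forecaster will sign and an uninformed one will decline. There are finitely many outcomes, and their distribution is drawn, according to a common prior, from a closed set $\mathcal P$. Babaioff, Blumrosen, Lambert and Reingold proved that sufficiently accurate experts can be screened exactly when the mean of the prior lies outside $\mathcal P$, and that the contract can be continuous and reward closeness to the truth.

We give a shorter proof, consisting of one cancellation and two substitutions. It uses no auxiliary lemma and no compactness argument, and it gives a stronger conclusion. If the mean is at distance at least $\mu$ from $\mathcal P$, any error bound below $\sqrt2\,\mu$ can be tolerated, where the original theorem requires a bound below $\mu$. With three or more outcomes, the constant $\sqrt2$ cannot be improved in general. We also give short, self-contained proofs of their theorems for closed $\mathcal P$ without a prior.

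## 1 Introduction

Alice must make a decision before a random outcome is observed, and Bob offers to tell her its distribution. He may know this distribution to good accuracy, or he may know only what she does. Alice can promise him a payment, possibly negative, that depends on his report and on the outcome. She would like the offer to attract him only if he is informed.

Olszewski and Sandroni [10] showed that she cannot achieve this when every distribution is possible. Babaioff, Blumrosen, Lambert and Reingold [1] restricted the true distribution to a closed set $\mathcal P$ and determined when she can. This paper simplifies the proof of their main theorem [1, Theorem 5] and of its companions.

**Our Approach.** For fixed points $a$ and $q$, the function
$$x\longmapsto \|x-a\|^2-\|x-q\|^2$$
is affine, because the terms $\|x\|^2$ cancel. Any affine function of the true distribution is an expected payment: Alice pays its value at the point mass on the observed outcome. We can therefore write down the expected payment we want and read the incentives from the formula.

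### 1.1 Screening with a Prior

Let $\bar p$ be the mean of the prior, and suppose that every member of $\mathcal P$ is at distance at least $\mu>0$ from $\bar p$. Up to a positive scale and a shift, our contract pays
$$\mu^2+\|p-\bar p\|^2-\|p-q\|^2$$
in expectation when the report is $q$ and the true distribution is $p$. An uninformed Bob evaluates this at $p=\bar p$ and gets at most $0$, since his report belongs to $\mathcal P$. An informed Bob with error at most $\epsilon$ gets at least $2\mu^2-\epsilon^2$, since the truth belongs to $\mathcal P$. This is the entire argument for Theorem 2.

The proof in [1] starts from an unspecified continuous, distance-rewarding scoring rule, whose existence is checked separately using the Brier score. It forms a set of pairs of distributions, proves that this set is closed, and uses compactness to obtain a positive margin by which to rescale the rule. The formula above displays the margin, so these steps disappear.

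Our contract is a close relative of theirs. With the Brier score, their construction gives the same two squared distances, without the bonus $\mu^2$. This resemblance is unavoidable, since every distance-rewarding contract is quadratic (Appendix A). What we contribute is the direct verification and the bonus, which raises the limit on the error from $\mu$ to $\sqrt2\,\mu$.

#### 1.1.1 An Example

Take the coin of [1] whose probability of heads is $1/2$ or $2/3$, and give the two cases equal prior weight. After scaling, the formula yields the following payments.

| Report | Heads | Tails |
|---|---|---|
| $1/2$ | $-5$ | $7$ |
| $2/3$ | $5$ | $-7$ |

An uninformed Bob assigns probability $7/12$ to heads and expects $0$ from either report. A Bob who knows the coin expects $1$ from the truthful report.

### 1.2 Screening without a Prior

Without a prior, an uninformed Bob judges a contract by its worst case over $\mathcal P$. For closed $\mathcal P$, sufficiently accurate experts can then be screened exactly when $\mathcal P$ is not convex [1, Theorems 14 and 15]. When $\mathcal P$ is closed and convex, there is also a true distribution whose disclosure does not help a rational Alice [1, Theorem 16].

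In [1], the impossibility result is taken from [10], where it rests on Fan's minimax theorem [6]. The statement about Alice is then deduced through an auxiliary contract and a continuity lemma. We obtain both directly from one lemma on affine functions, which we prove by a classical sum-of-squares argument.

### 1.3 Related Work

The quadratic score is due to Brier [3]. Paying for the improvement in score over a reference forecast is an established idea. It underlies the construction in [1] and Hanson's market scoring rules [8]; see also Clemen [5] and Sandroni [12] on scoring rules as contracts for experts. Rules that reward closeness in a given metric were studied by Friedman [7] under the name *effective*.

Apart from [1], the closest calculation is that of Barreras and Riascos [2]. They screen two competing experts by paying a difference of Brier scores plus a constant, and they compute with squared distances as we do. Their reference point is the rival's forecast, and their result concerns that two-expert model. Whitmeyer and Zhang [14] study experts who can acquire information. They discuss the positive result of [1], and use the minimax theorem to connect their own impossibility result with the worst-case formulation. We know of no earlier proof of [1, Theorem 5] other than the original, and of no earlier statement of the bound $\sqrt2\,\mu$.

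Lemma 6 is a form of the minimax theorem, and we claim neither the statement nor the method as new. The sum of squared positive parts used in its proof goes back to Brown and von Neumann [4]; see also Nikaidô [9]. Our proof of Theorem 9 treats it as an instance of the familiar principle that an undominated action is a best response to some belief (see Pearce [11]).

**Organization.** Section 2 fixes the definitions. Section 3 proves the main theorem and shows that its constant is sharp. Section 4 treats the model without a prior.

## 2 Model and Preliminaries

We use the model of [1]. The set $\Omega$ of outcomes is finite, and $\Delta(\Omega)\subset\mathbb R^\Omega$ is the set of distributions on it. We write $e_\omega$ for the point mass at $\omega$, $\|\cdot\|$ for the Euclidean norm, and $B_\epsilon(q)$ for the closed ball of radius $\epsilon$ around $q$.

The true distribution belongs to a known nonempty set $\mathcal P\subseteq\Delta(\Omega)$. An *$\epsilon$-informed* expert receives a signal $q\in\mathcal P$ within distance $\epsilon\ge0$ of it. An *uninformed* expert receives nothing. When there is a common prior $\mathsf P$ on $\mathcal P$, its mean is $\bar p=\int p\,d\mathsf P$.

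**Contracts and Payoffs.** A contract is a function $\Pi:\mathcal P\times\Omega\to\mathbb R$. Bob either signs and makes a report in $\mathcal P$, or declines. Declining is denoted by $\perp$ and pays $0$. An action $z$ has expected payment
$$\Pi(z,p)=\sum_\omega p(\omega)\,\Pi(z,\omega)$$
under $p\in\Delta(\Omega)$. For a randomized action $\xi$, we write $\Pi(\xi,p)$ for the expectation of this quantity over $z\sim\xi$. Bob's *perceived payment* from $\xi$ is

- $\inf_{p\in\mathcal P\cap B_\epsilon(q)}\Pi(\xi,p)$, if he is $\epsilon$-informed with signal $q$;
- $\int\Pi(\xi,p)\,d\mathsf P=\Pi(\xi,\bar p)$, if he is uninformed and there is a prior;
- $\inf_{p\in\mathcal P}\Pi(\xi,p)$, if he is uninformed and there is no prior.

An uninformed expert *$\delta$-accepts* $\Pi$ if some $\xi$ has perceived payment greater than $\delta$, and *$\delta$-rejects* it otherwise. An $\epsilon$-informed expert *$(q,\delta)$-accepts* if he has such a $\xi$ at signal $q$. He *$\delta$-accepts* if this holds for every $q\in\mathcal P$.

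Since $\perp$ pays $0$, no contract is $\delta$-rejected when $\delta<0$. We therefore state the results for rejection thresholds $\delta_R\ge0$. For negative $\delta_R$, our proofs apply unchanged to all strategies that sign the contract, which is the only sense in which the claims can hold.

**Scoring rules.** A contract is *distance rewarding* if, for all $q,q'\in\mathcal P$ and $p\in\Delta(\Omega)$,
$$\|p-q\|<\|p-q'\|\quad\Longrightarrow\quad\Pi(q,p)>\Pi(q',p).$$
Under such a contract, the truth is the unique best report for an expert who knows it exactly.

## 3 Characterization with a Prior

The necessary condition is immediate. We include the argument of [1] for completeness.

**Observation 1** ([1, Observation 4]). *Suppose that a prior is given and $\bar p\in\mathcal P$. For any $\epsilon\ge0$ and $\delta\in\mathbb R$, a contract that is $\delta$-accepted by an $\epsilon$-informed expert is also $\delta$-accepted by an uninformed expert.*

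*Proof.* At signal $\bar p$, the informed expert has a randomized action $\xi$ with $\Pi(\xi,\bar p)>\delta$. The uninformed expert can use it too. $\square$

The converse is the main theorem.

**Theorem 2.** *Suppose that a prior is given, $\mathcal P$ is closed, and $\bar p\notin\mathcal P$. Let $\mu>0$ be any number such that $\|p-\bar p\|\ge\mu$ for all $p\in\mathcal P$; one exists because $\mathcal P$ is closed.*

*For all $\delta_A\in\mathbb R$, $\delta_R\ge0$ and $0\le\mu_0<\sqrt2\,\mu$, there is a distance-rewarding contract, continuous in the report, that an uninformed expert $\delta_R$-rejects and that an $\epsilon$-informed expert $\delta_A$-accepts for every $\epsilon\in[0,\mu_0]$.*

*Proof.* Choose $c>0$ with $\delta_R+c(2\mu^2-\mu_0^2)>\delta_A$, and define
$$F(q,x)=\delta_R+c\left(\mu^2+\|x-\bar p\|^2-\|x-q\|^2\right),\qquad \Pi(q,\omega)=F(q,e_\omega).\tag{1}$$
The terms $\|x\|^2$ cancel, so $F$ is affine in $x$. Hence $\Pi(q,p)=F(q,p)$ for every $p\in\Delta(\Omega)$. By (1), the contract is continuous in $q$ and distance rewarding.

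An uninformed expert gets $0\le\delta_R$ by declining, and any report $q\in\mathcal P$ gives him
$$F(q,\bar p)=\delta_R+c\left(\mu^2-\|\bar p-q\|^2\right)\le\delta_R.$$
No mixture of these actions gives more, so he rejects.

An $\epsilon$-informed expert who reports his signal $q$ gets
$$\inf_{p\in\mathcal P\cap B_\epsilon(q)}F(q,p)\ \ge\ \delta_R+c\left(\mu^2+\mu^2-\mu_0^2\right)>\delta_A,$$
so he accepts. $\square$

**Remark 3.** Theorem 5 of [1] is the case $\mu_0<\mu$. (This condition is used in its proof and spelled out in [1, Corollary 12].) Closedness serves only to provide $\mu$, so the proof covers every $\mathcal P$ at positive distance from $\bar p$.

**Screening only the valuable experts.** Even when $\bar p\in\mathcal P$, the formula without its bonus attracts the experts whose signals are far from $\bar p$.

**Theorem 4** ([1, Theorem 8]). *Suppose that a prior is given on an arbitrary $\mathcal P$. For all $\delta_A\in\mathbb R$, $\delta_R\ge0$ and $0\le\mu_0<\mu$, there is a distance-rewarding contract, continuous in the report, that an uninformed expert $\delta_R$-rejects and that an $\epsilon$-informed expert $(q,\delta_A)$-accepts whenever $\epsilon\le\mu_0$ and $\|q-\bar p\|\ge\mu+\epsilon$.*

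*Proof.* Delete the term $\mu^2$ from (1), and choose $c>0$ with $\delta_R+c(\mu^2-\mu_0^2)>\delta_A$. The contract is continuous and distance rewarding as before. Any report $q$ gives the uninformed expert $\delta_R-c\|\bar p-q\|^2\le\delta_R$. For a signal $q$ as in the statement, every $p\in B_\epsilon(q)$ satisfies $\|p-\bar p\|\ge\mu$. Reporting $q$ therefore guarantees at least $\delta_R+c(\mu^2-\mu_0^2)>\delta_A$. $\square$

### 3.1 When the signal is too coarse

The range of errors in Theorem 2 cannot be enlarged in general, even if arbitrary contracts are allowed.

**Proposition 5.** *Let $|\Omega|\ge3$ and $0<\mu\le1/|\Omega|$. There are a finite set $\mathcal P$ and a prior whose mean is at distance $\mu$ from $\mathcal P$, with the following property. For every $\delta$, each contract that is $\delta$-accepted by a $\sqrt2\,\mu$-informed expert is also $\delta$-accepted by an uninformed expert.*

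*Proof.* Let $a$ be the uniform distribution on $\Omega$. Choose orthonormal vectors $u,v$, each with coordinate sum zero, and put the uniform prior on
$$\mathcal P=\{a+\mu u,\ a-\mu u,\ a+\mu v,\ a-\mu v\}\subset\Delta(\Omega).$$
Then $\bar p=a$. The signal $a+\mu v$ is at distance $\sqrt2\,\mu$ from both points $a\pm\mu u$. An expert who accepts at this signal thus has a randomized action $\xi$ with $\Pi(\xi,a+\mu u)>\delta$ and $\Pi(\xi,a-\mu u)>\delta$. Averaging gives $\Pi(\xi,\bar p)>\delta$. $\square$

## 4 Characterization without Priors

Both results about convex $\mathcal P$ follow from the next lemma.

**Lemma 6.** *Let $K\subset\mathbb R^\Omega$ be nonempty, compact and convex. Let $\mathcal F$ be a family of affine functions such that at each point of $K$, some member of $\mathcal F$ is positive. Then some finite convex combination of members of $\mathcal F$ has a positive minimum on $K$.*

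*Proof.* By compactness, finitely many of the open sets $\{f>0\}$ cover $K$, say those of $f_1,\dots,f_n$. Let $p_0$ minimize the continuously differentiable function
$$\Phi(p)=\sum_i\max\{f_i(p),0\}^2$$
over $K$. Put $w_i=\max\{f_i(p_0),0\}$; these weights are not all zero. For $p\in K$, the segment from $p_0$ to $p$ lies in $K$, so the derivative of $\Phi$ at $p_0$ in the direction $p-p_0$ is nonnegative. This derivative is $2\sum_i w_i\,(f_i(p)-f_i(p_0))$. Hence
$$\sum_i w_if_i(p)\ \ge\ \sum_i w_if_i(p_0)=\sum_i w_i^2>0.$$
Divide by $\sum_i w_i$. $\square$

The next theorem implies [1, Theorem 14], which is essentially due to [10]. There the uninformed expert's threshold is strictly lower than the informed expert's; here the two may be equal.

**Theorem 7.** *Suppose that there is no prior and $\mathcal P$ is closed and convex. For any $\epsilon\ge0$ and $\delta\in\mathbb R$, a contract that is $\delta$-accepted by an $\epsilon$-informed expert is also $\delta$-accepted by an uninformed expert.*

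*Proof.* For each $p\in\mathcal P$, acceptance at signal $p$ gives a randomized action $\xi$ with $\Pi(\xi,p)>\delta$, and hence a pure action $z$ with $\Pi(z,p)>\delta$. Apply Lemma 6 with $K=\mathcal P$ to the functions $\Pi(z,\cdot)-\delta$, for $z\in\mathcal P\cup\{\perp\}$. The resulting weights define a randomized action whose minimum payment over $\mathcal P$ exceeds $\delta$. $\square$

For the converse we follow the reduction in [1]. A prior on two points is enough.

**Theorem 8** ([1, Theorem 15]). *Suppose that there is no prior and $\mathcal P$ is closed and not convex. For all $\delta_A\in\mathbb R$ and $\delta_R\ge0$, there are $\mu_0>0$ and a distance-rewarding contract, continuous in the report, that an uninformed expert $\delta_R$-rejects and that an $\epsilon$-informed expert $\delta_A$-accepts for every $\epsilon\in[0,\mu_0]$.*

*Proof.* Some mixture of two points of $\mathcal P$ lies outside $\mathcal P$. Regard its weights as a prior and apply Theorem 2 with $\mu_0=\mu$. The informed expert's perceived payment does not involve the prior. For the uninformed expert, the worst-case payment from any $\xi$ is at most its average under this prior, and so at most $\delta_R$. $\square$

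**An informed expert who does not help.** Let Alice have a finite action set $\Gamma$ and a utility $U:\Gamma\times\Omega\to\mathbb R$, extended by expectation to $\Delta(\Gamma)\times\Delta(\Omega)$. Her response to Bob is a map $\mathcal A:\mathcal P\cup\{\perp\}\to\Delta(\Gamma)$. As in [1], call $\mathcal A$ *utility maximizing* if

1. $\mathcal A(p)$ maximizes $U(\cdot,p)$ for each $p\in\mathcal P$; and
2. no $\gamma\in\Delta(\Gamma)$ satisfies $U(\gamma,p)>U(\mathcal A(\perp),p)$ for all $p\in\mathcal P$.

**Theorem 9** ([1, Theorem 16]). *If $\mathcal P$ is closed and convex and $\mathcal A$ is utility maximizing, then $U(\mathcal A(p),p)=U(\mathcal A(\perp),p)$ for some $p\in\mathcal P$.*

*Proof.* Otherwise, by condition 1, for every $q\in\mathcal P$ the affine function $U(\mathcal A(q),\cdot)-U(\mathcal A(\perp),\cdot)$ is positive at $q$. Lemma 6 then gives a mixture of finitely many $\mathcal A(q)$ that is strictly better than $\mathcal A(\perp)$ throughout $\mathcal P$. This contradicts condition 2. $\square$

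## A Additional Proofs

No proof above uses the following fact. It shows that nothing is lost by fixing the quadratic formula at the outset. Characterizations of the quadratic rule are classical (see, for example, [13]), and we make no claim of priority for this one.

**Fact 10.** *Every distance-rewarding contract has the form $\Pi(q,\omega)=h(\omega)-c\,\|e_\omega-q\|^2$, with $c>0$ and $h:\Omega\to\mathbb R$.*

*Proof.* The claim is trivial if $|\mathcal P|=1$. Otherwise, define vectors $\pi_q,b_q\in\mathbb R^\Omega$ by $\pi_q(\omega)=\Pi(q,\omega)$ and $b_q(\omega)=-\|e_\omega-q\|^2$. Fix $q\ne q'$ in $\mathcal P$, and put $u=b_q-b_{q'}$ and $v=\pi_q-\pi_{q'}$. The cancellation used in Theorem 2 gives
$$\langle u,p\rangle=\|p-q'\|^2-\|p-q\|^2\qquad\text{for }p\in\Delta(\Omega).\tag{2}$$
Since $\Pi$ is distance rewarding, $\langle v,x\rangle$ has the sign of $\langle u,x\rangle$ whenever the latter is nonzero. This holds for $x\in\Delta(\Omega)$, and by scaling on the whole nonnegative orthant.

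By (2), $\langle u,q\rangle>0>\langle u,q'\rangle$. So $u$ has coordinates of both signs, and $u^\perp$ meets the open positive orthant. For $x$ in this intersection and small $t>0$, we have $\langle v,x+tu\rangle>0>\langle v,x-tu\rangle$, and hence $\langle v,x\rangle=0$. The intersection is open in $u^\perp$ and therefore spans it. Thus $v=c_{qq'}u$ for a scalar $c_{qq'}=c_{q'q}$, and evaluating at $q$ shows that this scalar is positive.

For distinct $q,q',q''$, the vectors $b_q,b_{q'},b_{q''}$ are not collinear. Indeed, by (2) each has strictly the largest inner product with its own distribution, so none lies between the other two. Adding the differences of the $\pi$'s gives
$$c_{qq'}(b_q-b_{q'})+c_{q'q''}(b_{q'}-b_{q''})=c_{qq''}\big((b_q-b_{q'})+(b_{q'}-b_{q''})\big),$$
and linear independence forces the three scalars to agree. All pairs therefore share one constant $c>0$, and $h=\pi_q-c\,b_q$ does not depend on $q$. $\square$
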